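\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\def\A{{\mathcal A}}
\def\E{{\mathcal E}}
\def\F{{\mathcal F}}
\def\I{{\mathcal I}}
\def\N{{\mathcal N}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}

\title{\bf Minimax Coefficient Estimation in Graph-based Square-Root Regression under the Compatibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph-based square-root estimator (GSRE) of Li, Li, Xiao, Ying and Yu does not use the noise level, and its finite sample bounds require only a compatibility condition on the design. Its $\ell_2$ bound, however, is inherited from its bound in the graph norm and grows linearly with the sparsity. We determine the best possible $\ell_2$ rate under these hypotheses. Let $K$ be the effective number of active neighborhoods and $d$ the largest neighborhood size. The known squared error $\sigma^2K^2(d+\log p)/n$ is improved to $\sigma^2(Kd+K^2\log p)/n$. It improves further to $\sigma^2K(d+k\log p)/n$ when it is known that at most $k\le K$ connected components are active. Both rates are minimax optimal, and the bounds for prediction and for the graph norm are retained. In contrast, GSRE can have squared error of order $\sigma^2K^2d/n$ at every value of its tuning parameter. The optimal estimator uses exhaustive search. We also give a polynomial-time estimator, which attains the minimax rate once $d$ exceeds $K^3$ by logarithmic factors. Neither estimator uses the noise level, the sparsity or the compatibility constant.
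\end{abstract}

\noindent{\it Keywords:} Sparse linear regression, square-root loss, predictor graph, compatibility condition, minimax rate.

\section{Introduction}\label{intro}

Consider the linear model $y=X\beta^*+\sigma\epsilon$, with a fixed design $X\in\RR^{n\times p}$, a sparse coefficient vector $\beta^*$ and an unknown noise level $\sigma$. The lasso (Tibshirani, 1996) and the group lasso (Yuan and Lin, 2006) exploit sparsity of single coefficients and of disjoint groups. When the predictors are the nodes of an undirected graph $G$, the natural groups are the closed neighborhoods $\N_i$, which overlap. Yu and Liu (2016) applied the latent group norm (Obozinski et al., 2011) to these groups. For positive weights $\tau_i$ it is
\[
\|\beta\|_{G,\tau}=\min\Big\{\sum_{i=1}^p\tau_i\|V^{(i)}\|_2:\ \sum_{i=1}^pV^{(i)}=\beta,\ \supp(V^{(i)})\subseteq\N_i\Big\}.
\]

A square-root loss makes the tuning parameter independent of $\sigma$ (Belloni et al., 2011; Bunea et al., 2014). Li et al.\ (2024) combined the two ideas in the graph-based square-root estimator (GSRE)
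\begin{equation}\label{gsre}
\hat\beta^0\in\arg\min_\beta\Big\{\frac{\|y-X\beta\|_2}{\sqrt n}+\frac\lambda n\|\beta\|_{G,\tau}\Big\}.
\end{equation}
Suppose that $\beta^*$ has $s^*$ nonzero entries and that a compatibility condition holds with constant $\kappa$. Their main result (Theorem 2.1 there) states that, with high probability, the error $h=\hat\beta^0-\beta^*$ satisfies
\begin{equation}\label{old}
\frac{\|Xh\|_2}{\sqrt n}\lesssim\frac{\sigma\lambda\sqrt{s^*}}{n\kappa},\qquad
\|h\|_{G,\tau}\lesssim\frac{\sigma\lambda s^*}{n\kappa^2},\qquad
\|h\|_2\lesssim\frac{\sigma\lambda s^*}{n\kappa^2\tau_{min}}.
\end{equation}

The third bound follows from the second through $\tau_{min}\|h\|_2\le\|h\|_{G,\tau}$, and so it is linear in $s^*$. As far as we know, no better order was available under compatibility alone. The general theory of B\"uhlmann and van de Geer (2011) and Stucky and van de Geer (2017) uses this condition to control prediction and penalty-type norms. Recent work extends such results to further square-root penalties (Wang et al., 2026; Xie and Yang, 2026). Bounds of order $\sqrt{s^*}$ are known under stronger hypotheses, such as restricted eigenvalues (Bickel et al., 2009; Lounici et al., 2011; Derumigny, 2018; Minsker et al., 2022) or $\ell_2$ cone invertibility (Ye and Zhang, 2010).

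In this paper we find the optimal replacement for the third bound, with no additional condition on the design or the graph. For this overview, take $\tau_i\equiv1$ and $\max_i\|X_{\N_i}\|^2=n$, put $K=s^*/\kappa^2$ and $d=\max_i|\N_i|$, and let $\lambda$ have its usual order $\sqrt{n(d+\log p)}$. The squared $\ell_2$ errors, in units of $\sigma^2/n$, are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
GSRE, bound (\ref{old}) & $K^2d+K^2\log p$\\
Theorem \ref{th1}, no side information & $Kd+K^2\log p$\\
Theorem \ref{th1}, at most $k\le K$ active components & $Kd+kK\log p$\\
Theorem \ref{th2}, polynomial time, $d\ge K^3\log p\,\log^3n$ & $Kd$\\
\hline
\end{tabular}
\end{center}
Both new estimators also satisfy all of (\ref{old}). Theorem \ref{th3} shows that the last three rows cannot be improved. Theorem \ref{th4} shows that no tuning of GSRE removes the term $K^2d$.

The closest earlier work is Collier and Dalalyan (2019). They estimate the sum of a $k$-sparse family of $d$-dimensional Gaussian means. Up to logarithms, they obtain the rate $kd+k^2$ by a combinatorial method and $kd+k^2\sqrt d$ by group thresholding. Their observations are independent and direct, whereas our upper bounds hold for every compatible design. Our lower bound embeds such a functional in a regression design and uses the sparse mixture argument of Baraud (2002) and Collier et al.\ (2017).

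Several other tools are borrowed. The selection rule follows the comparison principle of Goldenshluger and Lepski (2011). The representation of the graph norm by weighted ridge penalties is in Obozinski et al.\ (2011). Aravkin et al.\ (2014) study how learning such weights can reduce the bias of the group lasso, and forward and backward steps of fixed size appear in Zhao and Yu (2007). Nearly collinear pairs were used against penalized estimators by Zhang et al.\ (2017).

\textbf{Organization:} Section \ref{the} states the assumptions and the upper and lower bounds. Section \ref{alg} describes the polynomial-time estimator. Section \ref{con} concludes and lists what remains open. All proofs are in the appendices.

\textbf{Notation:} We write $\I_*=\supp(\beta^*)$, $s^*=|\I_*|$, $d=\max_i|\N_i|$ and $\tau_{min}=\min_i\tau_i$. A component is a connected component of $G$. If $T$ is a union of components, $k(T)$ is their number. The vector $h_T$ equals $h$ on $T$ and zero elsewhere, and $X_T$ consists of the columns indexed by $T$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We denote by $H_Tz\in\RR^p$ the minimum-norm least squares coefficient vector of $z$ on $X_T$, padded with zeros. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the number $r$ in Assumption \ref{a3}.

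\section{Theoretical results}\label{the}

We first fix the assumptions. We then give two consequences of compatibility, use them to construct the optimal estimator, and state the upper and lower bounds.

\subsection{Assumptions and the tuning parameter}

For $r>1$ put $\bar r=(r+1)/(r-1)$. As in Li et al.\ (2024), the tuning parameter is calibrated through the event
\[
\A=\Big\{\max_i\frac{\sqrt n\,\|X_{\N_i}^\top\epsilon\|_2}{\tau_i\|\epsilon\|_2}\le\frac{\lambda}{\bar r}\Big\},
\]
which does not involve $\sigma$.

\begin{assumption}\label{a1}
$\epsilon\sim N(0,I_n)$ and $\sigma>0$.
\end{assumption}
\begin{assumption}\label{a2}
$\I_*$ is nonempty, and $\N_i\subseteq\I_*$ whenever $i\in\I_*$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\kappa>0$ and $r>1$, every $h$ with $\|h_{\I_*^c}\|_{G,\tau}\le r\|h_{\I_*}\|_{G,\tau}$ satisfies
$\|h_{\I_*}\|_{G,\tau}\le\sqrt{s^*}\,\|Xh\|_2/(\sqrt n\,\kappa)$.
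\end{assumption}
\begin{assumption}\label{a4}
The non-random number $\lambda$ satisfies $\PP(\A)\ge1-\alpha$ for some $\alpha\in(0,1/2]$. Moreover $s^*\le c_rn^2\kappa^2/\lambda^2$, where $c_r>0$ is a sufficiently small constant depending only on $r$.
\end{assumption}

\begin{remark}
Assumption \ref{a2} says that $\I_*$ is a union of components. The graph norm is additive over components, so Assumption \ref{a3} is the compatibility condition of Li et al.\ (2024) at the true support. Nothing is assumed about other sets. Our sample size condition has the constant $c_r$ where they write $1$. Some margin is implicit in (\ref{old}) as well, since the usual proof produces the factor $(1-\lambda^2s^*/(n^2\kappa^2))^{-1}$.
\end{remark}

Throughout, let
\[
K=\frac{s^*}{n\kappa^2}\max_i\frac{\|X_{\N_i}\|^2}{\tau_i^2},\qquad L=\log\frac{10p}{\alpha},\qquad
\hat\sigma=\frac{\|y-X\hat\beta^0\|_2}{\sqrt n}.
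\]
The number $K$ is the effective number of active neighborhoods. For an orthonormal design with equally weighted cliques, the largest valid $\kappa$ makes $K$ the number of active cliques.

Put $\varrho=\tau_{min}\max_i\|X_{\N_i}\|/\tau_i$, and replace $(X,\beta,\tau,\lambda)$ by $(X/\varrho,\varrho\beta,\tau/\tau_{min},\lambda\tau_{min}/\varrho)$. This leaves the objective in (\ref{gsre}), the event $\A$ and the number $K$ unchanged. With $Z_i=X_{\N_i}/\tau_i$, we then have
\begin{equation}\label{norm}
\tau_{min}=1,\qquad\max_i\|Z_i\|=1,\qquad K=s^*/(n\kappa^2).
\end{equation}
The theorems are stated in the original units. The lemmas, estimators and proofs use the units (\ref{norm}).

\subsection{Two consequences of compatibility}

\begin{lemma}\label{trace}
Let $H:\RR^n\to\RR^p$ be linear with $\|Hz\|_{G,\tau}\le a\|z\|_2$ for all $z$. Then $\|H\|\le a$ and $\|H\|_F^2\le a^2d$.
\end{lemma}

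For a nonempty union $T$ of components, let $K(T)\in[0,\infty]$ be the least constant such that
\[
\|h_T\|_{G,\tau}^2\le K(T)\|Xh\|_2^2\quad\text{whenever}\quad\|h_{T^c}\|_{G,\tau}\le\|h_T\|_{G,\tau}.
\]
It is determined by $X$, $G$ and $\tau$. Assumption \ref{a3} gives $K(\I_*)\le K$.

\begin{lemma}\label{union}
We have $k(T)\le K(T)$. If $K(T)$ and $K(T')$ are at most $K'<\infty$, then $\|h\|_{G,\tau}\le2\sqrt{K'}\|Xh\|_2$ for every $h$ supported on $T\cup T'$.
\end{lemma}

\begin{remark}
Compatibility allows least squares on the true support to have variance $\sigma^2K$ in a single direction. By Lemma \ref{trace} its total variance is still at most $\sigma^2Kd$. Lemma \ref{union} extends this to the union of any two compatible sets.
\end{remark}

\subsection{Finite sample bounds}

Let $\bar k$ be an upper bound on $k(\I_*)$. The choice $\bar k=p$ is always valid. Let $\F$ be the family of nonempty unions $T$ of at most $\bar k$ components with $K(T)<\infty$. For $T\in\F$ define the norm
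\[
|h|_T=\max\Bigg\{\frac{\|h\|_2}{\sqrt{K(T)\big(d+\min\{\bar k,K(T)\}L\big)}},\ \frac{\|Xh\|_2}{\lambda\sqrt{K(T)}}\Bigg\}.
\]
Call $T\in\F$ \emph{stable} if
\[
|H_Ty-H_{T\cup T'}y|_{T'}\le24\hat\sigma\qquad\text{for all }T'\in\F\text{ with }K(T')\ge K(T).
\]
Let $\hat T$ be a stable set with the smallest $K(T)$, and put $\tilde\beta=H_{\hat T}y$. If no set is stable, put $\tilde\beta=\hat\beta^0$.

\begin{theorem}\label{th1}
Suppose Assumptions \ref{a1}--\ref{a4} hold. With probability at least $1-2\alpha-2e^{-n/32}$, the error $\tilde\beta-\beta^*$ satisfies the three bounds in (\ref{old}), and
\begin{equation}\label{new1}
\|\tilde\beta-\beta^*\|_2^2\lesssim\frac{\sigma^2s^*}{n\kappa^2\tau_{min}^2}\Big(d+\min\{\bar k,K\}\,L\Big).
\end{equation}
\end{theorem}

\begin{remark}
The square of the third bound in (\ref{old}) has the form (\ref{new1}), with the bracket replaced by $\lambda^2s^*/(n\kappa^2)$. For the tuning parameter in Lemma 2.3 of Li et al.\ (2024), this quantity is at least of order $K(d+L)$. Theorem \ref{th1} therefore gains a factor of order at least $\min\{K,1+d/L\}$ with no side information. If $\bar k$ is bounded, it gains the full factor $K$ for every $d$.
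\end{remark}

Computing $\tilde\beta$ requires a search over $\F$. The estimator $\hat\beta$ of Section \ref{alg} needs one GSRE fit and polynomially many ridge regressions.

\begin{theorem}\label{th2}
Suppose Assumptions \ref{a1}--\ref{a4} hold, and let $W=KL\log^3n$. With probability at least $1-2\alpha-2e^{-n/32}$, the error $\hat\beta-\beta^*$ satisfies the three bounds in (\ref{old}), and
\begin{equation}\label{new2}
\|\hat\beta-\beta^*\|_2^2\lesssim\frac{\sigma^2s^*}{n\kappa^2\tau_{min}^2}\Big(d+K\sqrt{dW}+KW\Big).
\end{equation}
In particular, if $d\ge K^2W$, then $\|\hat\beta-\beta^*\|_2\lesssim\sigma\sqrt{s^*d/n}\,/(\kappa\tau_{min})$.
\end{theorem}

\begin{remark}
The bracket in (\ref{new2}) is of smaller order than $K(d+L)$ whenever $K\to\infty$ and $d/W\to\infty$. For example, use the normalization of Section \ref{intro} with $K\asymp n^{1/5}$, $d\asymp n^{7/10}$ and $L\asymp\log n$. The squared $\ell_2$ bound in (\ref{old}) is then of order $\sigma^2n^{1/10}$, while (\ref{new2}) is of order $\sigma^2n^{-1/10}$.
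\end{remark}

\subsection{Optimality}

In the next two theorems $G$ is a disjoint union of cliques of size $d$, $\tau_i\equiv1$, and $X_{\N_i}^\top X_{\N_i}=nI_d$ for every $i$. Hence $K=s^*/\kappa^2$. Assumption \ref{a1} is in force and $r>1$ is fixed.

\begin{theorem}\label{th3}
Let $d\ge1$, $k\ge4$ and $M\ge k^3$ be integers. Let $K\ge100k$, $p=2(M+1)d$ and $n\ge p$. There is a design with the following property. For every estimator $\check\beta$, even one that uses $\sigma$, some $\beta^*$ with $k(\I_*)\le k$ satisfies Assumptions \ref{a2} and \ref{a3} with $s^*/\kappa^2=K$, and
\[
\PP\Big(\|\check\beta-\beta^*\|_2^2\ge c\,\frac{\sigma^2K(d+k\log p)}{n}\Big)\ge\frac16 .
\]
Here $c>0$ depends only on $r$.
\end{theorem}

\begin{remark}
For large $n$ these designs also satisfy Assumption \ref{a4}. For fixed $\alpha<1/20$, bound (\ref{new1}) is therefore minimax optimal over compatible designs. This holds both for a given $\bar k$ and, by taking $k\asymp K$, without side information. The case $d=1$ shows that the linear dependence of the lasso's $\ell_2$ bound on $s^*/\kappa^2$ cannot be removed by any estimator.
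\end{remark}

\begin{theorem}\label{th4}
Let $d\ge1$, $K\ge8$, $p=(\lceil K^2\rceil+2)d$ and $n>p$. There are a design and a vector $\beta^*$ with $k(\I_*)=2$, satisfying Assumptions \ref{a2} and \ref{a3} with $s^*/\kappa^2=K$, such that with probability at least $1/4$,
\[
\|\hat\beta^0-\beta^*\|_2^2\ge\frac{\sigma^2K^2d}{2500\,n}\qquad\text{simultaneously for all }\lambda>0.
\]
\end{theorem}

\begin{remark}
The gain in Theorems \ref{th1} and \ref{th2} thus requires a change of estimator. Neither a sharper analysis of GSRE nor a data-driven choice of $\lambda$ can provide it.
\end{remark}

\section{Computation}\label{alg}

A \emph{state} is a pair $(T,\gamma)$, where $T$ is a union of components and $\gamma\in[0,\infty)^p$. Given $z\in\RR^n$, consider the ridge problem
\begin{equation}\label{ridge}
\min_{\supp(b)\subseteq T,\ v_i\in\RR^{\N_i}}\ \Big\|z-Xb-\sum_iZ_iv_i\Big\|_2^2+\sum_i\frac{\|v_i\|_2^2}{\gamma_i},
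\end{equation}
where $v_i=0$ if $\gamma_i=0$. Let $\Pi_T$ be the projection onto the orthogonal complement of the columns of $X_T$, and put
\[
R=\Pi_T\Big(I_n+\sum_i\gamma_i\Pi_TZ_iZ_i^\top\Pi_T\Big)^{-1}\Pi_T .
\]
Then $0\preceq R\preceq I_n$. The solution of (\ref{ridge}) has residual $Rz$, value $z^\top Rz$, and $v_i=\gamma_iZ_i^\top Rz$. With $b$ of minimum norm, its coefficient vector $Hz=b+\sum_iv_i/\tau_i$ is linear in $z$, and $XHz=z-Rz$.

GSRE is such a ridge fit, with weights that keep every score $\|Z_i^\top Ry\|_2^2$ below a common threshold. At a fixed state, noise adds $\sigma^2\|Z_i^\top R\|_F^2$ to the mean of this score. This term can be of order $\sigma^2d$, which forces a high threshold and a large bias. Yet the noise contribution fluctuates only by an amount of order $\sigma^2\sqrt d$. We therefore use the corrected scores
\begin{equation}\label{score}
q_i=\|Z_i^\top Ry\|_2^2-\hat v\,\|Z_i^\top R\|_F^2,
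\end{equation}
where $\hat v$ estimates $\sigma^2$. The correction remains accurate at a data-dependent state if that state has a short description. The algorithm accordingly lowers the threshold using few operations, and it counts them.

Let $d_0=\max_i\|Z_i\|_F^2$, and set
\[
\bar\ell=\lceil2\log_2n\rceil,\quad\eta=\frac1{15\bar r},\quad\delta=\frac\eta{\bar\ell},\quad c_0=\Big(\frac\eta{20}\Big)^2,\quad\omega_t=2^{-t}n^2\hat\sigma,\quad x_N=2(N+1)L .
\]

\begin{framed}
\noindent{\bf Trace-corrected GSRE Algorithm}
\vskip2mm\hrule\vskip3mm
\noindent{\bf Step 0}: Compute $\hat\beta^0$ and $\hat\sigma$. If $\hat\sigma=0$, return $\hat\beta^0$. Let $T_0$ be the union of the components $C$ with $\|\hat\beta^0_C\|_{G,\tau}>n\hat\sigma$.

\medskip
\noindent{\bf Step 1}: Perform runs $\ell=0,1,2,\ldots$ until one fails. Run $\ell$ starts from $(T_0,0)$ and has phases $t=1,\ldots,\ell$. For $\ell\ge1$ it uses $\hat v=\|Ry\|_2^2/\|R\|_F^2$, evaluated at the final state of run $\ell-1$ (with $0/0=0$). Put
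\[
\eta_t=\eta\,(1/\bar\ell+2^{t-\ell}),\qquad\vartheta_t=5(\eta_1+\cdots+\eta_t),\qquad\vartheta_0=0 .
\]
Phase $t$ first doubles $\gamma$. It then makes the following moves, one node at a time and recomputing (\ref{score}) after each, until neither is available:
\begin{itemize}
\item[(a)] if $q_i>(1+\vartheta_t-\eta_t)\omega_t^2$, add $\delta$ to $\gamma_i$;
\item[(b)] if $\gamma_i>0$ and $q_i<(1-\vartheta_t+\eta_t)\omega_t^2$, subtract $\delta$ from $\gamma_i$.
\end{itemize}
Let $N$ be $k(T_0)$ plus the number of doublings and moves made so far in this run. The run \emph{fails} as soon as it reaches a state, possibly the initial one, that violates
\begin{equation}\label{budget}
\hat\sigma^2\big(\sqrt{d_0x_N}+x_N\big)\le c_0\,\omega_\ell^2 .
\end{equation}

\noindent{\bf Step 2}: Let $f$ be the index of the failed run and put $\hat\omega=2\omega_f$. If $f\ge1$ and $\hat\omega\le\lambda\hat\sigma$, return $\hat\beta=Hy$ at the final state of run $f-1$. Otherwise return $\hat\beta=\hat\beta^0$.
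\end{framed}

The weights are always nonnegative multiples of $\delta$. Since $\omega_{\bar\ell}\le\hat\sigma$, we have $f\le\bar\ell$, and hence $\vartheta_t\le15\eta=1/\bar r$. By (\ref{budget}), no run makes more than $n^4$ operations. Each operation needs one $n\times n$ inversion and $p$ scores, so Steps 1 and 2 use polynomially many arithmetic operations on every input. On the event of Theorem \ref{th2}, each run makes only $O(K\log^3n)$ operations.

\section{Conclusion}\label{con}

Under the compatibility condition, the minimax squared $\ell_2$ error in graph-based sparse regression has order $\sigma^2K(d+k\log p)/n$. The rate is attained without knowledge of $\sigma$, $s^*$ or $\kappa$, and GSRE can miss it by the factor $K$. The polynomial-time result falls short of this rate when $d<K^3L\log^3n$, and we do not know how much of that gap can be closed. The lower bound is proved when the number of components is at least of order $k^3$. Denser regimes remain open, as do adaptation to $k$ when $k\ll K$ and supports that are not unions of components.

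\appendix
\section{Preliminaries}

Write $\Omega=\|\cdot\|_{G,\tau}$, $J=\I_*$, $\mu=X\beta^*$, $\Lambda(z)=\max_i\|Z_i^\top z\|_2$ and $\varphi^2=K\lambda^2/n$. Assumption \ref{a4} says that $\varphi^2\le c_r$. The definition of $\Omega$ and (\ref{norm}) give
\[
\|h\|_2\le\Omega(h),\qquad\|Xh\|_2\le\Omega(h),\qquad|\langle z,Xh\rangle|\le\Lambda(z)\Omega(h).
\]
Treating vectors inside and outside the cone of Assumption \ref{a3} separately, we get
\begin{equation}\label{comp}
\Omega(h_J)\le\sqrt K\|Xh\|_2+\Omega(h_{J^c})/r\qquad\text{for all }h.
\end{equation}
In the units (\ref{norm}), the three bounds in (\ref{old}) follow from
\begin{equation}\label{oldn}
\|Xh\|_2\lesssim\sigma\lambda\sqrt K,\qquad\Omega(h)\lesssim\sigma\lambda K .
\end{equation}

We use three standard Gaussian inequalities. Fix a vector $w$, matrices $Q$ and $H$ with $\|Q\|\le1$, and $x>0$. Each of the following holds with probability at least $1-2e^{-x}$:
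\begin{equation}\label{gauss}
\begin{gathered}
|\langle w,\epsilon\rangle|\le\|w\|_2\sqrt{2x},\qquad
\big|\|Q\epsilon\|_2^2-\|Q\|_F^2\big|\le2\|Q\|_F\sqrt x+2x,\\
\|H\epsilon\|_2\le\|H\|_F+\|H\|\sqrt{2x}.
\end{gathered}
\end{equation}
The second is from Lemma 1 of Laurent and Massart (2000), and the third is Gaussian concentration. In particular, the event
\[
\E_0=\A\cap\{3\sqrt n/4\le\|\epsilon\|_2\le5\sqrt n/4\}
\]
has probability at least $1-\alpha-2e^{-n/32}$. On it, $\Lambda(\epsilon)\le2\lambda$.

\begin{proof}[Proof of Lemma \ref{trace}]
The first claim follows from $\|h\|_2\le\Omega(h)$. For $\xi\in\{\pm1\}^p$ we have $\|\xi_{\N_i}\|_2/\tau_i\le\sqrt d$ for all $i$. Hence $\langle\xi,Hz\rangle\le\sqrt d\,\Omega(Hz)\le a\sqrt d\,\|z\|_2$, that is, $\|H^\top\xi\|_2^2\le a^2d$. The average of $\|H^\top\xi\|_2^2$ over all $\xi$ is $\|H\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{union}]
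On each component of $T$ choose a vector of graph norm one, and let $h$ be their sum with independent random signs. Then $\Omega(h)=k(T)$ and $\mathbb E\|Xh\|_2^2\le k(T)$. So $k(T)^2\le K(T)k(T)$.

Now let $h$ be supported on $T\cup T'$. By symmetry assume $\Omega(h_{T'\setminus T})\le\Omega(h_{T\setminus T'})$. Then $\Omega(h_{T^c})\le\Omega(h_T)$, so $\Omega(h)\le2\Omega(h_T)\le2\sqrt{K'}\|Xh\|_2$.
\end{proof}

In particular $1\le k(J)\le K$.

\begin{lemma}\label{size}
We have $1\le d_0\le\min\{d,n,200\lambda^2\}$ and $s^*\le200K\lambda^2$.
\end{lemma}
\begin{proof}
The bounds $1\le d_0\le\min\{d,n\}$ follow from (\ref{norm}). For any matrix $Q\ne0$,
\[
\PP\big(\|Q\epsilon\|_2^2\le\|Q\|_F^2/50\big)\le e^{1/2}\,\mathbb E\exp\big(-25\|Q\epsilon\|_2^2/\|Q\|_F^2\big)\le(e/51)^{1/2}<1/4 .
\]
Also $\PP(\|\epsilon\|_2^2>4n)\le1/4$ and $\PP(\A)\ge1/2$. So some $z$ satisfies both $\|Q\|_F^2\le50\|Qz\|_2^2$ and $\Lambda(z)\le2\lambda$. Taking $Q=Z_i^\top$ gives $d_0\le200\lambda^2$.

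Next take $Q=XH_J$. This projection has rank $s^*$, because $X_J$ is injective by (\ref{comp}). We have $\|Qz\|_2^2=\langle z,XH_Jz\rangle\le2\lambda\sqrt K\|Qz\|_2$, which gives the last claim.
\end{proof}

The next lemma is essentially Theorem 2.1 of Li et al.\ (2024). We include the standard argument.

\begin{lemma}\label{pilot}
On $\E_0$, the vector $h=\hat\beta^0-\beta^*$ satisfies (\ref{oldn}), and $\sigma/2\le\hat\sigma\le2\sigma$.
\end{lemma}
\begin{proof}
By convexity and $\A$ on the left, and by optimality on the right,
\[
-\frac{\lambda}{\bar r\sqrt n}\,\Omega(h)\le\|\sigma\epsilon-Xh\|_2-\|\sigma\epsilon\|_2\le\frac\lambda{\sqrt n}\big(\Omega(h_J)-\Omega(h_{J^c})\big).
\]
Thus $\Omega(h_{J^c})\le r\Omega(h_J)$. Assumption \ref{a3} now gives $\Omega(h)\le(1+r)\sqrt K\|Xh\|_2$ and $\|\sigma\epsilon-Xh\|_2\le\|\sigma\epsilon\|_2+\varphi\|Xh\|_2$. Squaring the latter,
\[
(1-\varphi^2)\|Xh\|_2^2\le2\varphi\|\sigma\epsilon\|_2\|Xh\|_2+2\sigma\Lambda(\epsilon)\Omega(h)\lesssim\sigma\lambda\sqrt K\,\|Xh\|_2 .
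\]
This proves (\ref{oldn}). Finally $|\hat\sigma-\sigma\|\epsilon\|_2/\sqrt n|\le\|Xh\|_2/\sqrt n\lesssim\sigma\varphi$, which is at most $\sigma/4$ for small $c_r$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

For each $T\in\F$, apply the last inequality of (\ref{gauss}) to $H_{J\cup T}$ with $x=2(k(T)+1)L$. There are at most $p^j$ sets with $k(T)=j$, so the total failure probability is at most $2\sum_{j\ge1}p^je^{-2(j+1)L}\le\alpha$. Work on the intersection of these events with $\E_0$. Note that $J\in\F$.

Fix $T\in\F$, put $U=J\cup T$, and let $T^*$ be whichever of $J$ and $T$ has the larger value of $K(\cdot)$. Lemma \ref{union} gives
\[
\Omega(H_Uz)\le2\sqrt{K(T^*)}\,\|XH_Uz\|_2\le2\sqrt{K(T^*)}\,\|z\|_2,
\]
and also $x\le4\min\{\bar k,K(T^*)\}L$. By Lemma \ref{trace} and the Cauchy--Schwarz inequality,
\[
\|H_U\epsilon\|_2\le2\sqrt{K(T^*)}\,(\sqrt d+\sqrt{2x})\le6\sqrt{K(T^*)\big(d+\min\{\bar k,K(T^*)\}L\big)} .
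\]
Furthermore $\|XH_U\epsilon\|_2^2=\langle\epsilon,XH_U\epsilon\rangle\le4\lambda\sqrt{K(T^*)}\,\|XH_U\epsilon\|_2$. By Lemma \ref{union}, $X_U$ is injective, so $H_Uy-\beta^*=\sigma H_U\epsilon$. We have shown
\begin{equation}\label{pair}
|H_{J\cup T}y-\beta^*|_{T^*}\le6\sigma\qquad\text{for all }T\in\F .
\end{equation}

The norm $|\cdot|_T$ decreases as $K(T)$ increases. If $K(T')\ge K(J)$, then (\ref{pair}) with $T=J$ and with $T=T'$ gives $|H_Jy-H_{J\cup T'}y|_{T'}\le12\sigma\le24\hat\sigma$. Hence $J$ is stable, and $K(\hat T)\le K(J)$. Using the stability of $\hat T$ with $T'=J$, and then (\ref{pair}),
\[
|\tilde\beta-\beta^*|_J\le|H_{\hat T}y-H_{\hat T\cup J}y|_J+|H_{\hat T\cup J}y-\beta^*|_J\le24\hat\sigma+6\sigma\le54\sigma .
\]
Since $K(J)\le K$, this gives (\ref{new1}) and the first bound in (\ref{oldn}). The error is supported on $\hat T\cup J$, so Lemma \ref{union} gives the second. \qed

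\section{Proof of Theorem \ref{th2}}

For a state $(T,\gamma)$ define the noiseless quantities
\[
u=R\mu,\qquad a_i=\|Z_i^\top u\|_2,\qquad B(\gamma)=\mu^\top R\mu .
\]
From the definition of $R$,
\begin{equation}\label{dual}
B(\gamma)=\|u\|_2^2+\sum_i\gamma_ia_i^2=\max_{w=\Pi_Tw}\Big\{2\langle w,\mu\rangle-\|w\|_2^2-\sum_i\gamma_i\|Z_i^\top w\|_2^2\Big\}.
\end{equation}
By the Woodbury identity, changing $\gamma_i$ by $\pm\delta$ changes $B$ by $\mp\delta\,u^\top Z_i(I\pm\delta Z_i^\top RZ_i)^{-1}Z_i^\top u$. Since $0\preceq Z_i^\top RZ_i\preceq I$,
\begin{equation}\label{step}
\text{move (a) lowers $B$ by at least }\frac{\delta a_i^2}{1+\delta},\qquad
\text{move (b) raises $B$ by at most }\frac{\delta a_i^2}{1-\delta}.
\end{equation}

\subsection{Balanced states}

Call a state $(\omega,\vartheta)$-\emph{balanced} if $a_i^2\le(1+\vartheta)\omega^2$ for all $i$, and $a_i^2\ge(1-\vartheta)\omega^2$ whenever $\gamma_i>0$.

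\begin{lemma}\label{bal}
Let $T\subseteq J$, $\omega>0$ and $0\le\vartheta\le1/\bar r$, and let $(T,\gamma)$ be $(\omega,\vartheta)$-balanced. Then
\begin{enumerate}
\item[(i)] $\|u\|_2^2\le2K\omega^2$ and $\Omega(H\mu-\beta^*)\lesssim K\omega$;
\item[(ii)] for all $z$, $\ \Omega(Hz)\lesssim\sqrt K\|z\|_2$, $\ \|XHz\|_2\lesssim\sqrt K\Lambda(z)$ and $\Omega(Hz)\lesssim K\Lambda(z)$;
\item[(iii)] $\|R\|_F^2\ge n/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $h=H\mu-\beta^*$, so that $Xh=-u$. Since $J$ is a union of components containing $T$, we have $h_{J^c}=\sum_{i\notin J}v_i/\tau_i$ with $v_i=\gamma_iZ_i^\top u$. Put $S=\sum_{i\notin J}\gamma_ia_i$ and $\bar a=\sqrt{1+\vartheta}\,\omega$. Then $\Omega(h_{J^c})\le S$. Because $(1+\vartheta)/(1-\vartheta)\le r$, every $i$ with $\gamma_i>0$ has $a_i\ge\bar a/\sqrt r$. By (\ref{comp}),
\[
\|u\|_2^2+\frac{\bar aS}{\sqrt r}\le\|u\|_2^2+\sum_{i\notin J}\gamma_ia_i^2=-\langle u,Xh_J\rangle\le\bar a\Big(\sqrt K\|u\|_2+\frac Sr\Big).
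\]
As $r>1$, this gives $\|u\|_2\le\bar a\sqrt K$ and $S\lesssim K\bar a$. Another use of (\ref{comp}) gives $\Omega(h)\lesssim K\omega$. We also obtain
\[
m:=\sum_{i\notin J}\gamma_i\le\sqrt r\,S/\bar a\lesssim K .
\]

(ii) Now let $h=Hz$ and $v_i=\gamma_iZ_i^\top Rz$. Since $z=Xh+Rz$ and $X_T^\top R=0$,
\[
E:=\langle z,Xh\rangle=\|Xh\|_2^2+\sum_{i:\gamma_i>0}\|v_i\|_2^2/\gamma_i .
\]
The Cauchy--Schwarz inequality gives $\Omega(h_{J^c})\le\sum_{i\notin J}\|v_i\|_2\le\sqrt{mE}$. With (\ref{comp}), $\Omega(h)\lesssim\sqrt{KE}$. From $E\le\|z\|_2\|Xh\|_2\le\|z\|_2\sqrt E$ we get $\sqrt E\le\|z\|_2$. From $E\le\Lambda(z)\Omega(h)$ we get $\sqrt E\lesssim\sqrt K\Lambda(z)$. The three claims follow.

(iii) Enlarging $T$ to $J$ can only lower the value of (\ref{ridge}). Together with $(I+Q)^{-1}\succeq I-Q$ for $Q\succeq0$, this gives
\[
R\succeq\Pi_J-\sum_{i\notin J}\gamma_i\Pi_JZ_iZ_i^\top\Pi_J .
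\]
By Lemma \ref{size}, $n-\tr R\le s^*+md_0\lesssim K\lambda^2=n\varphi^2$. So $\|R\|_F^2\ge2\tr R-n\ge n/2$ for small $c_r$.
\end{proof}

\subsection{The noise event and the initial state}

Consider the states obtainable from $(\emptyset,0)$ by $N$ operations. An operation adds a component to $T$, doubles $\gamma$, or changes one $\gamma_i$ by $\pm\delta$. These states form a non-random family of size at most $(4p)^N$.

At each of them apply (\ref{gauss}) with $x=x_N$. Use the vectors $Ru$ and $RZ_iZ_i^\top u$, the matrices $Q=R$ and $Q=Z_i^\top R$, and the map $H$. This makes $2p+3$ inequalities per state, so the total failure probability is at most
\[
10p\sum_{N\ge0}(4p)^Ne^{-2(N+1)L}\le\alpha .
\]
From now on we work on the intersection of these events with $\E_0$.

By Lemmas \ref{size} and \ref{pilot}, $\Omega(\hat\beta^0-\beta^*)\lesssim\sigma K\lambda\lesssim\sigma n\varphi^2$ and $k(J)+1\le2K\lesssim n\varphi^2$. For small $c_r$ we thus have $\Omega(\hat\beta^0-\beta^*)\le n\hat\sigma$ and $k(J)+1\le n$. It follows that
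\[
T_0\subseteq J,\qquad\Omega(\beta^*_{T_0^c})\le(k(J)+1)n\hat\sigma\le\omega_0 .
\]
At the state $(T_0,0)$ we have $a_i\le\|u\|_2\le\|X\beta^*_{T_0^c}\|_2\le\omega_0$. This state is therefore $(\omega_0,0)$-balanced.

\subsection{Analysis of a run}

\begin{lemma}\label{run}
In every run, each phase makes at most $2K/\delta^2$ moves. Each completed phase $t$ ends in an $(\omega_t,\vartheta_t)$-balanced state.
\end{lemma}
\begin{proof}
We use induction on the run $\ell$ and, within it, on the phase $t$. Run $0$ has no phases, so let $\ell\ge1$.

\emph{The variance estimate.} The final state of run $\ell-1$ is balanced at level $\omega_{\ell-1}=2\omega_\ell$, and it satisfies (\ref{budget}) for that run. Write $x=x_N$ at this state. Lemma \ref{bal} and $\sigma\le2\hat\sigma$ give
\[
\|u\|_2^2\le8K\omega_\ell^2,\qquad\|R\|_F^2\ge n/2,\qquad\sigma^2(\sqrt{d_0x}+x)\le16c_0\omega_\ell^2 .
\]
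Expanding $\|Ry\|_2^2$ and using (\ref{gauss}),
\[
|\hat v-\sigma^2|\le\frac2n\Big(2\|u\|_2^2+\sigma^2(2\sqrt{nx}+4x)\Big).
\]
Since $d_0\le n$, we obtain $d_0|\hat v-\sigma^2|\le(32Kd_0/n+128c_0)\,\omega_\ell^2$.

\emph{The scores.} Run $\ell$ uses scores only at states that satisfy (\ref{budget}). At such a state, with its own value $x=x_N$, we have $\sigma^2(\sqrt{d_0x}+x)\le4c_0\omega_\ell^2$. Since $\|Z_i^\top R\|_F^2\le d_0$, (\ref{gauss}) gives
\begin{align*}
|q_i-a_i^2|&\le2\sigma a_i\sqrt{2x}+2\sigma^2(\sqrt{d_0x}+x)+d_0|\hat v-\sigma^2|\\
&\le6\sqrt{c_0}\,a_i\omega_\ell+(136c_0+32Kd_0/n)\,\omega_\ell^2 .
\end{align*}
In phase $t$ we have $\omega_\ell=2^{t-\ell}\omega_t\le\min\{1,\eta_t/\eta\}\,\omega_t$. By Lemma \ref{size}, $Kd_0/n\le200\varphi^2\le\eta/200$ for small $c_r$. Hence $3\sqrt{c_0}+136c_0+32Kd_0/n\le\eta/3$, and
\[
|q_i-a_i^2|\le\eta_t(a_i^2+\omega_t^2)/3 .
\]
If $a_i^2\le2\omega_t^2$, this error is at most $\eta_t\omega_t^2$. Otherwise $q_i>(2-\eta_t)\omega_t^2$. So for every $\theta\le2-\eta_t$,
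\begin{equation}\label{test}
q_i\le\theta\omega_t^2\ \Rightarrow\ a_i^2\le(\theta+\eta_t)\omega_t^2,\qquad
q_i\ge\theta\omega_t^2\ \Rightarrow\ a_i^2\ge(\theta-\eta_t)\omega_t^2 .
\end{equation}
When neither move is available, (\ref{test}) shows that the state is $(\omega_t,\vartheta_t)$-balanced.

\emph{The number of moves.} Write $\vartheta=\vartheta_{t-1}$, so that $\vartheta_t-\eta_t=\vartheta+4\eta_t$. By (\ref{test}), move (a) is made only if $a_i^2\ge(1+\vartheta+3\eta_t)\omega_t^2$, and move (b) only if $a_i^2\le(1-\vartheta-3\eta_t)\omega_t^2$.

Let $\gamma^\circ$, $u^\circ$ and $a_i^\circ$ belong to the state before the doubling. It is $(2\omega_t,\vartheta)$-balanced. Let $\gamma$ be the weight vector after $n_+$ moves of type (a) and $n_-$ moves of type (b). By (\ref{step}) and $\delta\le\eta_t$,
\begin{equation}\label{gain}
B(2\gamma^\circ)-B(\gamma)\ge\delta\omega_t^2\big[n_+(1+\vartheta+\eta_t)-n_-(1-\vartheta-\eta_t)\big].
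\end{equation}

For an upper bound, insert the minimizer for $\gamma^\circ$ into (\ref{ridge}) with weights $2\gamma^\circ$, and insert $w=u^\circ/2$ into (\ref{dual}). This gives
\begin{align*}
B(2\gamma^\circ)&\le\|u^\circ\|_2^2+\tfrac12\sum_i\gamma_i^\circ(a_i^\circ)^2,\\
B(\gamma)&\ge\tfrac34\|u^\circ\|_2^2+\sum_i\big(\gamma_i^\circ-\tfrac14\gamma_i\big)(a_i^\circ)^2 .
\end{align*}
Put $\pi_i=\max\{(a_i^\circ)^2/4,(1-\vartheta)\omega_t^2\}$, which lies between $(1-\vartheta)\omega_t^2$ and $(1+\vartheta)\omega_t^2$. It exceeds $(a_i^\circ)^2/4$ only if $\gamma_i^\circ=0$, and then $\gamma_i-2\gamma_i^\circ\ge0$. With Lemma \ref{bal}(i),
\begin{align*}
B(2\gamma^\circ)-B(\gamma)&\le\tfrac14\|u^\circ\|_2^2+\sum_i(\gamma_i-2\gamma_i^\circ)\pi_i\\
&\le2K\omega_t^2+\delta\omega_t^2\big[n_+(1+\vartheta)-n_-(1-\vartheta)\big].
\end{align*}
Comparison with (\ref{gain}) yields $\delta\eta_t(n_++n_-)\le2K$. Hence $n_++n_-\le2K/\delta^2$.
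\end{proof}

\subsection{The error bounds}

By Lemma \ref{run}, the counter $N$ never exceeds $K+\bar\ell+2K\bar\ell/\delta^2\lesssim K\log^3n$. So $x_N\lesssim W$ at the moment when run $f$ violates (\ref{budget}). Therefore
\begin{equation}\label{level}
\hat\omega^2\lesssim\sigma^2\big(\sqrt{dW}+W\big).
\end{equation}

Suppose first that Step 2 returns $Hy$. The final state of run $f-1$ is balanced at level $\hat\omega$, and (\ref{budget}) gives $\sigma^2x_N\le\hat\omega^2$ there. Write
\[
\hat\beta-\beta^*=(H\mu-\beta^*)+\sigma H\epsilon .
\]
Since $\hat\omega\le2\sigma\lambda$ and $\Lambda(\epsilon)\le2\lambda$, parts (i) and (ii) of Lemma \ref{bal} give (\ref{oldn}). By part (ii) and Lemma \ref{trace}, $\|H\|\lesssim\sqrt K$ and $\|H\|_F\lesssim\sqrt{Kd}$. Hence
\[
\|\hat\beta-\beta^*\|_2\lesssim K\hat\omega+\sigma\sqrt{Kd}+\sigma\sqrt{Kx_N}\lesssim\sigma\sqrt{Kd}+K\hat\omega .
\]

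Suppose next that Step 2 returns $\hat\beta^0$. Then $\lambda\hat\sigma<\hat\omega$. This includes the case $f=0$, because then $\hat\omega=2n^2\hat\sigma$, while $\lambda^2\le K\lambda^2\le n$. Lemma \ref{pilot} gives (\ref{oldn}), and $\|\hat\beta-\beta^*\|_2\lesssim\sigma\lambda K\lesssim K\hat\omega$.

In both cases (\ref{level}) yields $\|\hat\beta-\beta^*\|_2^2\lesssim\sigma^2K(d+K\sqrt{dW}+KW)$, which is (\ref{new2}). \qed

\section{Proofs of the lower bounds}

We construct designs in which each clique has orthonormal columns. Multiplying the design by $\sqrt n$ and dividing the coefficients by $\sqrt n$ then gives the stated results. Here $\Omega$ is the sum of the Euclidean norms over the cliques. Let $w=d^{-1/2}(1,\ldots,1)^\top\in\RR^d$. We use the fact that the median of $\chi^2_\nu$ is at least $\nu-2/3\ge\nu/3$.\begin{proof}[Proof of Theorem \ref{th3}]
\emph{The design.} Put $j=\lfloor k/2\rfloor-1\ge k/5$ and $a=7\sqrt{j/K}\le1/2$. Let $E_l,F_l$, for $0\le l\le M$, be $n\times d$ matrices whose columns together are orthonormal. Define
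\[
Y_0=\frac a{\sqrt j}F_0,\qquad Y_l=aF_l+\frac a{2r\sqrt j}F_0\quad(1\le l\le M).
\]
Then $Y_l^\top Y_l=b_l^2I_d$ with $b_l^2\le1/2$. Each $l$ gives two cliques, with columns $X_{l\pm}=\sqrt{1-b_l^2}\,E_l\pm Y_l$. For a vector $h$, put $f_l=h_{l+}+h_{l-}$ and $g_l=h_{l+}-h_{l-}$. Then
\[
\|Xh\|_2^2\ge\frac12\sum_{l\ge0}\|f_l\|_2^2+a^2\sum_{l\ge1}\|g_l\|_2^2+\frac{a^2}j\Big\|g_0+\frac1{2r}\sum_{l\ge1}g_l\Big\|_2^2 .
\]

\emph{Compatibility.} Let $S\subseteq\{1,\ldots,M\}$ with $|S|\le j$, and let $J$ consist of the cliques $l\pm$ with $l\in S\cup\{0\}$. Then $k(J)\le k$. With $D=\sqrt j\,\|Xh\|_2/a$, the last display gives
\[
\sum_{l\in S\cup\{0\}}\|f_l\|_2\le D,\qquad\sum_{l\in S}\|g_l\|_2\le D,\qquad\|g_0\|_2\le\frac32D+\frac{\Omega(h_{J^c})}{2r}.
\]
Since $\|h_{l+}\|_2+\|h_{l-}\|_2\le\|f_l\|_2+\|g_l\|_2$, we get $\Omega(h_J)\le\frac72D+\Omega(h_{J^c})/(2r)$. On the cone this implies $\Omega(h_J)\le7D=\sqrt K\|Xh\|_2$, as required.

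In the rest of the proof, a parameter is specified by vectors $g_l$ through $\beta^*_{l\pm}=\pm g_l/2$. Its mean is $X\beta^*=\sum_lY_lg_l$.

\emph{The term $Kd$.} Take $g_l=0$ for $l\ge1$. The data then amount to one observation from $N(g_0,vI_d)$, with $v=\sigma^2K/49$. Give $g_0$ the prior $N(0,vI_d)$, under which all its entries are almost surely nonzero. The posterior is Gaussian with covariance $vI_d/2$. Among balls of a given radius, the one centered at its mean has the greatest mass. So every estimator of $g_0$ has squared error at least $vd/6$ with Bayes probability at least $1/2$. Applying this to $\check\beta_{0+}-\check\beta_{0-}$ gives $\|\check\beta-\beta^*\|_2^2\ge vd/12$ with the same probability.

\emph{The term $kK\log p$.} Put $b^2=\log(1+M/j^2)$ and $t=j\sigma b/(2ra)$. Under $P_0$, let $g_0=tw/2$ and let all other $g_l$ vanish. Under $P_1$, draw a uniform $j$-subset $S$ of $\{1,\ldots,M\}$, let $g_0=-tw/2$ and $g_l=(\sigma b/a)w$ for $l\in S$, and let the remaining $g_l$ vanish. The means of $y$ differ by $\sigma b\sum_{l\in S}F_lw$. With $S'$ an independent copy of $S$,
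\[
1+\chi^2(P_1,P_0)=\mathbb E\,e^{b^2|S\cap S'|}\le\Big(1+\frac jM(e^{b^2}-1)\Big)^j\le e .
\]
The first inequality holds because the hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963, Theorem 4).

The total variation distance is therefore at most $\sqrt{e-1}/2<2/3$. The parameters under $P_0$ and $P_1$ are at distance at least $t/\sqrt2$. Hence, at one of them, $\|\check\beta-\beta^*\|_2^2\ge t^2/8$ with probability at least $1/6$. Since $M\ge k^3$, we have $b^2\ge\frac13\log M$ and
\[
t^2=\frac{\sigma^2jKb^2}{196r^2}\gtrsim\sigma^2kK\log M .
\]

Finally $k\log d\le d+k\log k$, so $d+k\log p\lesssim d+k\log M$. The larger of the two lower bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $M=\lceil K^2\rceil$ and $b=2/\sqrt K\le1/\sqrt2$. Take $E,F\in\RR^{n\times d}$ and $Q\in\RR^{n\times Md}$ whose columns together are orthonormal. The design consists of two cliques $X_\pm=\sqrt{1-b^2}\,E\pm bF$ and of $M$ cliques formed from the columns of $Q$. Let $\beta^*_\pm=\pm tw$ with $t=\sigma K\sqrt d$, and let $\beta^*$ vanish elsewhere. For every $h$,
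\[
\Omega(h_J)\le\|h_++h_-\|_2+\|h_+-h_-\|_2\le(\sqrt2+1/b)\|Xh\|_2\le\sqrt K\|Xh\|_2,
\]
so Assumption \ref{a3} holds.

By independence, with probability at least $1/4$ we have both $\|Q^\top\epsilon\|_2\ge\sqrt{Md}/2$ and $\langle Fw,\epsilon\rangle\le0$. Since $n>p$, almost surely $y$ is outside the column space of $X$. On these events fix any $\lambda>0$, and put
\[
h=\hat\beta^0-\beta^*,\qquad z=\sigma\epsilon-Xh\ne0,\qquad\nu=\lambda\|z\|_2/\sqrt n .
\]
The optimality conditions read $X_C^\top z=\nu s_C$ for every clique $C$. Here $\|s_C\|_2\le1$, and $s_C=\hat\beta^0_C/\|\hat\beta^0_C\|_2$ if $\hat\beta^0_C\ne0$.

If $\nu\le\sigma\sqrt d/4$, the conditions for the cliques in $Q$ give
\[
\|h\|_2\ge\sigma\|Q^\top\epsilon\|_2-\nu\sqrt M\ge\sigma\sqrt{Md}/4\ge t/4 .
\]

Now let $\nu>\sigma\sqrt d/4$. We may assume $\|h\|_2\le t/2$. Then $\hat\beta^0_\pm$ makes an angle of at most $\pi/6$ with $\pm w$, so $\langle w,s_+-s_-\rangle\ge1$. Since $X_+-X_-=2bF$,
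\[
\nu\le2b\langle Fw,z\rangle=2b\sigma\langle Fw,\epsilon\rangle-2b^2\langle w,h_+-h_-\rangle\le\frac{8\sqrt2}K\,\|h\|_2 .
\]
In every case $\|h\|_2\ge t/50$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aravkin, A., Burke, J. V., Chiuso, A. and Pillonetto, G. (2014). Convex vs non-convex estimators for regression and sparse estimation: the mean squared error properties of ARD and GLasso. \emph{J. Mach. Learn. Res.} 15.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

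Bunea, F., Lederer, J. and She, Y. (2014). The group square-root lasso: theoretical properties and fast algorithms. \emph{IEEE Trans. Inform. Theory} 60.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.

Collier, O. and Dalalyan, A. S. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. \emph{Electron. J. Stat.} 13.

Derumigny, A. (2018). Improved bounds for square-root Lasso and square-root Slope. \emph{Electron. J. Stat.} 12.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

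Li, P., Li, Z., Xiao, Y., Ying, C. and Yu, Z. (2024). Graph-based square-root estimation for sparse linear regression. arXiv:2411.12479.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.

Minsker, S., Ndaoud, M. and Wang, L. (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.

Obozinski, G., Jacob, L. and Vert, J.-P. (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

Stucky, B. and van de Geer, S. (2017). Sharp oracle inequalities for square root regularization. \emph{J. Mach. Learn. Res.} 18.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

Wang, S., Xiao, Y. and Shi, M. (2026). Square-root clustered lasso for high-dimensional linear regression with finite-sample theory and efficient algorithm implementation. arXiv:2610.35390.

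Xie, W. and Yang, H. (2026). A knowledge-driven nonconvex square-root regularization framework for joint group sparsity and structured smoothness. arXiv:2610.35428.

Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.} 11.

Yu, G. and Liu, Y. (2016). Sparse regression incorporating graphical structure among predictors. \emph{J. Amer. Statist. Assoc.} 111.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. Roy. Statist. Soc. B} 68.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.

Zhao, P. and Yu, B. (2007). Stagewise lasso. \emph{J. Mach. Learn. Res.} 8.

\endgroup
\end{document}
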